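\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rpw}{R_{\mathrm{pw}}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}

\title{Beyond Simplex Maps: The Exponential Cost\\ of Averaging in Randomized Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized smoothing converts noisy logits into class scores, averages them, and predicts the class with the largest average. Much work has gone into the choice of the noise, the network, the map from logits to scores and the confidence bound. Can any such choice recover the radius given by the margin and the Lipschitz constant at a reasonable cost? We prove that with many classes none can. On linearly separable tasks with $c$ classes, certifying a fraction $\theta\le 1/2$ of the robust radius by averaging takes $c^{\Theta(\theta^2)}$ evaluations in the worst case. The lower bound holds for every noise with a density that is fixed before the task, including input-dependent noise, and for every base classifier, symmetric set of scores and adaptive black-box certifier. In contrast, pairwise majority votes between logits need only $O(1+\theta^2\log c)$ evaluations. Their radius is never below the standard one-versus-rest radius, and it is exact for all multi-class linear classifiers. It also obeys a sharp Lipschitz-variance-margin inequality, although the procedure is never told the Lipschitz constant. Finally, we find the best simplex map for Lipschitz networks up to a constant factor. It is softmax with temperature proportional to the Poincar\'e variance bound divided by the margin, and it can still lose a factor $\sqrt{\log c}$.
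\end{abstract}

\section{Introduction}

Small perturbations of an input can change the prediction of a neural network \citep{szegedy}. A certified radius rules this out within a ball, and two methods provide one at scale. The first divides the prediction margin by a Lipschitz constant \citep{tsuzuku}. It is cheap, but requires a proven bound on that constant. The second, randomized smoothing (RS), treats the network as a black box and evaluates it on noisy copies of the input \citep{lecuyer,cohen}. Its cost is the number of evaluations.

\citet{lvm} connected the two. A small Lipschitz constant forces the noisy logits to have a small variance, so a network with a good margin ought to be easy to certify by sampling. They observed that hardmax can destroy this advantage, and proposed to search for a better \emph{simplex map} from logits to probability vectors. This raises a basic question. What is the best way to turn noisy logits into a certified decision, and can it match the Lipschitz certificate without knowing the Lipschitz constant?

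We show that the obstacle is a step shared by all simplex maps: predicting the class with the largest average score. Changing the map, the network, the noise or the statistical analysis does not remove it. Comparing the classes two at a time does. Our contributions are as follows.
\begin{itemize}
\item We prove that every averaging scheme needs $c^{\Omega(\theta^2)}$ queries to certify a fraction $\theta$ of the robust radius of linearly separable tasks with $c$ classes. With fewer queries, its certified accuracy is barely above its risk level. The order of the exponent is optimal. This is our main result, see Section~\ref{sec:lower}.
\item We determine, up to a constant factor, the radius that the best simplex map guarantees for Lipschitz networks, and we identify such a map, see Section~\ref{sec:best}.
\item We establish the exact tradeoff between Lipschitz constant, variance and margin for the pairwise vote, see Section~\ref{sec:pairwise}. Certifying this vote takes exponentially fewer queries than averaging and needs no Bonferroni correction, see Section~\ref{sec:procedure}.
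\end{itemize}

\section{Background \& Related Work}

\subsection{Notation}

Inputs lie in $\R^d$ with the Euclidean norm, and labels lie in $[c]=\{1,\dots,c\}$ with $c\ge2$. A network is a map $f:\R^d\to\R^c$. All functions and algorithms are Borel measurable. We write $\Delta_r=\{p\in\R^c: p\ge0,\ \sum_kp_k=r\}$ for $r>0$, and call any $s:\R^c\to\Delta_1$ a simplex map. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$. Throughout, $\delta\sim\mathcal N(0,\sigma^2I)$ and $t_+=\max(t,0)$.

A \emph{task} is a distribution of pairs $(x,y)$. It is \emph{linear with radius $R$} if there is an affine network $f$ such that, for almost every $(x,y)$, we have $f_y(x')>f_k(x')$ whenever $k\ne y$ and $\norm{x'-x}<R$.

\subsection{Lipschitz Continuity and Randomized Smoothing}

If every difference $f_y-f_k$ is $L$-Lipschitz and at least $M$ at $x$, the prediction $y$ is stable within distance $M/L$. RS instead predicts $y=\argmax_kp_k$, where $p=\E\, s(f(x+\delta))$, and certifies one of the radii
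\[
R_2=\frac\sigma2\Big(\Phi^{-1}(p_y)-\Phi^{-1}\big(\max_{k\ne y}p_k\big)\Big),
\qquad
R_3=\sigma\Phi^{-1}(p_y)\le R_2
\]
\citep{cohen,salman}. We keep the names used by \citet{lvm}. The standard procedure \textsc{Certify} of \citet{cohen} uses hardmax and $R_3$. It selects the most frequent class on one batch and computes a Clopper--Pearson bound on $p_y$ from a second batch.

Later certificates use the distribution of the scores \citep{kumar}, derivatives of the smoothed classifier \citep{mohapatra20}, a second sampling distribution \citep{li}, or sharper confidence bounds \citep{voracek,bridging}. All of these certify a largest average from evaluations of the base classifier, which is the setting of our lower bound. \citet{lvm,bridging} also give certificates that take a Lipschitz bound as an input. Those are not black-box and lie outside this setting.

\subsection{Voting Rules and Lower Bounds}

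Electing the candidate who wins every pairwise majority is Condorcet's rule. Its conflict with scoring rules is classical \citep{fishburn}. In certified robustness, \citet{rosenfeld} use pairwise bounds between classes against label flipping, and \citet{rezaei} hold a run-off between two logits against data poisoning. Each pairwise vote is also an instance of median smoothing \citep{chiang}. \citet{lange} use Gaussian quantile scores to build a Lipschitz corrector that reduces to median smoothing on Lipschitz functions. We therefore claim no novelty for the pairwise rule itself. What is new is its separation from all averaging schemes.

The best-known impossibility results for RS concern the input dimension and $\ell_p$ norms with $p>2$ \citep{blum,yang}. \citet{yang} point to better multi-class schemes as a direction for progress. Our bound concerns the number of classes, and it holds for the $\ell_2$ norm. Its proof borrows two ideas. One is the use of small-set expansion in lower bounds for near neighbor search \citep{motwani,panigrahy}. The other is a decision list with geometric weights, as in the \textsc{odd-max-bit} function of \citet{beigel}.

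\section{The Cost of Averaging}

We first bound what averaging can certify, and then show how the pairwise vote escapes the bound. All proofs are in the appendix.

\subsection{A Lower Bound for Every Noise, Network and Certifier}\label{sec:lower}

An \emph{averaging scheme} has four components.
\begin{enumerate}
\item A \emph{kernel} $\mu(z\mid x)$, which is a probability density in $z\in\R^{d'}$ for each $x\in\R^d$. The dimension $d'$ is arbitrary. This covers additive, input-dependent and latent-space noise.
\item A \emph{score set} $K\subset\R^c$, which is compact, invariant under permutations of the coordinates, and contains a nonconstant vector. Examples are $\Delta_r$, a cube of clipped logits, and the set of rank vectors.
\item A \emph{base classifier} $h:\R^{d'}\to K$, such as $s\circ f$. The prediction is the largest coordinate of $\tilde h(x)=\int h(z)\mu(z\mid x)\,dz$.
\item A \emph{certifier}. This is a randomized algorithm that knows $\mu$ and $K$, receives $x$, and evaluates $h$ at no more than $n$ adaptively chosen points. It then abstains or returns a label $y$ and a radius $\epsilon$. Its running time is unrestricted.
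\end{enumerate}
The output is \emph{false} if $\tilde h_k(x')>\tilde h_y(x')$ for some $k$ and some $\norm{x'-x}<\epsilon$. The certifier has \emph{risk $\alpha$} if, for every $x$ and every $h:\R^{d'}\to K$, a false output has probability at most $\alpha$.

Let $A_\epsilon(x,y)$ be the probability that the scheme returns $y$ with radius at least $\epsilon$ at $x$. Its certified accuracy on a task is $\E A_\epsilon(x,y)$. This is at most $\alpha+\Ex(\epsilon)$, where
\[
\Ex(\epsilon)=\E\big(A_\epsilon(x,y)-\alpha\big)_+
\]
is the \emph{excess accuracy}.

\begin{thm}\label{thm:lower}
There are absolute constants $a,C>0$ with the following property. Let $c\ge2$, $R>0$, $\theta\in(0,1]$ and $\nu=c^{a\theta^2}$.
\begin{enumerate}
\item[(i)] If $d\ge C\log c$, there is a random task on $\R^d$ such that, for every kernel $\mu$, the following holds with probability at least $1-C/\nu$. The task is linear with radius $R$, and every averaging scheme with kernel $\mu$, a score set $\Delta_r$, risk $\alpha$ and $n\le\nu$ queries satisfies
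\[
\Ex(\theta R)\le C/\nu .
\]
\item[(ii)] If $d\ge c^{C}$, there is a random task for which the same holds for all score sets simultaneously.
\end{enumerate}
\end{thm}

The score set, the base classifier and the certifier may all be designed with full knowledge of the task. Thus no training method, denoiser or ensemble avoids the bound. In (i) the task is simply to recognize $c$ random prototypes. Standard RS matches the order of the exponent.

\begin{prop}\label{prop:hardmax}
Let $\theta\in(0,1/2]$, and consider a task that is linear with radius $R$. For a suitable $\sigma$ depending only on $R$ and $c$, \textsc{Certify} applied to its affine network has certified accuracy at least $1-2\alpha$ at radius $\theta R$, provided both batches have size at least $128\,(4c)^{6\theta^2}\log(1/\alpha)$.
\end{prop}

Fix a small $\alpha$ and let $n$ range from a large constant to $c$. The two results say that averaging with $n$ queries can guarantee a fraction $\Theta(\sqrt{\log n/\log c})$ of the robust radius, and no more.

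The proof of Theorem~\ref{thm:lower} has three steps. First, a certifier cannot rely on points $z$ that are much more likely under one particular perturbation of $x$ than under a typical one, because it will almost never query them. We remove these points from the kernel, and show that a certificate forces a margin of order $1/\nu^2$ on what remains. Second, hypercontractivity shows that the trimmed kernel carries little information about random shifts of the input, whatever the original kernel was. This proves (i), because a unit of mass cannot give such a margin to many classes. Third, on a tree of prototypes the trimmed average scores form an approximate martingale. A bounded martingale cannot change its leader by a definite margin many times, which proves (ii).

\begin{rmk}
The kernel is fixed before the task is drawn, although it may depend on $c,d,R$ and $\theta$. Some such restriction is necessary, since an input-dependent kernel built from the task could output the label itself. One may still choose among $J$ schemes after seeing the task, or separately at each input using independent samples, as \citet{lvm} do. This multiplies the failure probability and the excess accuracy by at most $J$.
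\end{rmk}

\subsection{The Best Simplex Map for a Lipschitz Network}\label{sec:best}

We now return to the setting of \citet{lvm}: Gaussian noise of a given level, a pre-trained network, and the radius $R_2$. Here averaging loses even with infinitely many samples. Fix $x$. Let $\mathcal F(M,L)$ be the set of pairs $(f,y)$ such that, for all $k\ne y$, the difference $f_y-f_k$ is $L$-Lipschitz and $\E(f_y-f_k)(x+\delta)\ge M$. We evaluate $R_2$ at this label $y$, so a negative value means a wrong prediction.

\begin{thm}\label{thm:best}
Let $d\ge c$ and $\lambda=M/(\sigma L)\ge1$. Then
\[
\frac{1}{100}\,\frac ML\min\Big\{1,\frac{\lambda}{\sqrt{\log c}}\Big\}
\ \le\ \sup_s\ \inf_{(f,y)\in\mathcal F(M,L)}R_2\ \le\
3\,\frac ML\min\Big\{1,\frac{\lambda}{\sqrt{\log c}}\Big\},
\]
where the supremum is over all simplex maps. Softmax with temperature $4\sigma^2L^2/M$ achieves the lower bound.
\end{thm}

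By the Gaussian Poincar\'e inequality, $\sigma^2L^2$ bounds the variance of each noisy difference. The right temperature is therefore proportional to this variance bound divided by the margin. Even at that temperature, a constant fraction of $M/L$ is guaranteed only when $\lambda$ is at least of order $\sqrt{\log c}$.

\subsection{The Pairwise Vote and the Exact Tradeoff}\label{sec:pairwise}

Say that $y$ \emph{beats} $k$ at $z$ if $f_y(z)>f_k(z)$, with ties going to the smaller index. Define
\[
q_{yk}(x)=\Prob(y\text{ beats }k\text{ at }x+\delta),
\qquad
\Rpw(x,y)=\sigma\min_{k\ne y}\Phi^{-1}\big(q_{yk}(x)\big).
\]
The pairwise classifier is $F_{\mathrm{pw}}(x)=\argmax_y\Rpw(x,y)$. It has no temperature, and it is a single classifier for all inputs. Its basic properties are elementary.

\begin{prop}\label{prop:pairwise}
Let $f$ be any network.
\begin{enumerate}
\item[(i)] $F_{\mathrm{pw}}(x')=y$ whenever $\norm{x'-x}<\Rpw(x,y)$.
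\item[(ii)] If $p$ is the vector of hardmax probabilities, then
$\sigma\Phi^{-1}(p_y)\le\Rpw(x,y)\le-\sigma\Phi^{-1}(\max_{k\ne y}p_k)$.
\item[(iii)] If each $f_y-f_k$ is $L_k$-Lipschitz and has a median $M_k>0$ at $x+\delta$, then $\Rpw(x,y)\ge\min_{k\ne y}M_k/L_k$.
\item[(iv)] If $f$ is affine and $f_y(x)>f_k(x)$ for all $k\ne y$, then $\Rpw(x,y)$ equals the true robust radius of $f$ at $x$, for every $\sigma$.
\end{enumerate}
\end{prop}

By (ii), whenever $R_3$ certifies a label for hardmax, the pairwise vote certifies the same label with at least the same radius. The radius $R_2$ is the midpoint of the two bounds in (ii), so it is not pointwise comparable with $\Rpw$. Item (iv) extends a two-class observation of \citet{cohen} to any number of classes.

We next give the best bound that follows from the Lipschitz constant, the variance and the mean margin together. For $Z\sim\mathcal N(0,1)$, $t\in\R$ and $r\in(0,\infty]$, let $\Psi_{t,r}=\min\{r,\ \sigma L(Z+t)_+\}$. With $\inf\emptyset=+\infty$, set
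\[
\tau(M,V,L)=\inf\big\{t:\ \E\Psi_{t,r}=M\text{ and }\V[\Psi_{t,r}]\le V\text{ for some }r\big\}.
\]

\begin{thm}\label{thm:tradeoff}
Suppose that $f_y-f_k$ is $L$-Lipschitz, and that $(f_y-f_k)(x+\delta)$ has mean $M>0$ and variance at most $V$. Then
\[
\Phi^{-1}\big(q_{yk}(x)\big)\ge\tau(M,V,L),
\]
and no larger function of $(M,V,L)$ has this property. Moreover $\tau\ge\Phi^{-1}\big(M^2/(M^2+V)\big)$, and $\sigma\tau\ge M/L-0.4\,\sigma$ whenever the right-hand side is positive.
\end{thm}

In particular, when $\lambda\ge1$, we have $\Rpw\ge M/L-0.4\,\sigma\ge0.6\,M/L$ on all of $\mathcal F(M,L)$. The factor $\sqrt{\log c}$ of Theorem~\ref{thm:best} has disappeared. Here $L$ can be the true Lipschitz constant, which never has to be computed.

\subsection{Pairwise Inference Procedure}\label{sec:procedure}

The procedure evaluates $f$ on two independent batches of $n$ noisy copies of $x$.
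\begin{enumerate}
\item Start from $\hat y=1$. For $k=2,\dots,c$, replace $\hat y$ by $k$ if $k$ beats $\hat y$ on more than half of the first batch.
\item For each $k\ne\hat y$, count the points of the second batch at which $\hat y$ beats $k$. Let $n_{\min}$ be the smallest count.
\item Compute the Clopper--Pearson bound $\underline q=\inf\{t:\Prob(\mathrm{Bin}(n,t)\ge n_{\min})>\alpha\}$. Return $\hat y$ and the radius $\sigma\Phi^{-1}(\underline q)$ if $\underline q>1/2$, and abstain otherwise.
\end{enumerate}
Beyond the forward passes, this takes $O(nc)$ comparisons.

\begin{thm}\label{thm:procedure}
For every network, the procedure returns a false certificate for $F_{\mathrm{pw}}$ with probability at most $\alpha$. For the same selected class and the same second batch, its radius is at least that of \textsc{Certify}. If $\Rpw(x,y)\ge R$, it returns $y$ with radius at least $\theta R$ with probability at least $1-2\alpha$ in each of the following cases:
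\begin{enumerate}
\item[(i)] $0<\theta\le1/2$, $\sigma=\theta R$ and $n\ge150\,\big(\theta^2\log c+\log(1/\alpha)\big)$;
\item[(ii)] $0<\theta<1$, $\sigma=R$ and $n\ge36\,(1-\theta)^{-2}\log(c/\alpha)$.
\end{enumerate}
\end{thm}

By Proposition~\ref{prop:pairwise}(iv), the hypothesis holds on every task that is linear with radius $R$, including those of Theorem~\ref{thm:lower}. For fixed small $\alpha$ and large $\theta^2\log c$, with $\theta\le1/2$, we obtain the separation
\[
\text{averaging: }\ n=\exp\big(\Theta(\theta^2\log c)\big),
\qquad\qquad
\text{pairwise vote: }\ n=O(\theta^2\log c).
\]

\begin{rmk}
At the noise level in (i), no rule based on $n$ noisy copies can improve the order $\theta^2\log c$. Take $x=\sqrt2R\,e_y$ with $y$ uniform, which is linear with radius $R$. Each copy carries at most $R^2/\sigma^2=\theta^{-2}$ nats about $y$. By Fano's inequality, accuracy $1/2$ requires $n\ge\theta^2(\frac12\log c-\log2)$.
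\end{rmk}

\section{A Worked Example}

Theorem~\ref{thm:lower} is asymptotic: our proof gives $a=1/7500$ and does not optimize constants. At a fixed noise level, however, the loss is already visible for $c=1000$. Take $x=0$, $f_1(z)=\rho\sigma$ and $f_k(z)=z_k$ for $k\ge2$. The true robust radius is $\rho\sigma$. Hardmax gives $p_1=\Phi(\rho)^{999}$ and $p_k=(1-p_1)/999$. Table~\ref{tab:example} evaluates these formulas. The first row is an instance of the shrinking of decision regions described by \citet{mohapatra21}.

\begin{table}[h]
\centering
\caption{Radii for class $1$ in units of $\sigma$, computed in closed form with no sampling error.}\label{tab:example}
\begin{tabular}{ccccc}
\toprule
True radius $\rho$ & Hardmax $p_1$ & Hardmax $R_3$ & Hardmax $R_2$ & $\Rpw$\\
\midrule
2 & $1.0\times10^{-10}$ & none & wrong class & 2\\
3 & 0.259 & none & 1.27 & 3\\
4 & 0.969 & 1.86 & 2.93 & 4\\
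\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

In the worst case, predicting the largest average score makes black-box certification polynomially expensive in the number of classes. This holds for every simplex map and base network, and for every noise density fixed before the task. Pairwise votes reduce the cost to a logarithm and recover the Lipschitz-margin radius of the noisy logits without a Lipschitz bound. Three questions remain open: the sharp constant in the exponent, the case of additive noise tailored to the task, and the size of the gain on trained networks, which we have not measured.

\appendix

\section{Gaussian Inequalities}

We write $\gamma_t=\mathcal N(0,tI_d/d)$, whose samples have norm close to $\sqrt t$. We use the following standard facts. See \citet{boucheron} for background.

\begin{itemize}
\item[(G1)] For $u:\R^d\to[0,1]$, the function $x\mapsto\sigma\Phi^{-1}(\E u(x+\delta))$ is either $1$-Lipschitz or identically $\pm\infty$ \citep{salman}.
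\item[(G2)] For a Borel set $B$ and $t>0$, we have $\Prob(\mathrm{dist}(\delta,B)<t)\ge\Phi\big(\Phi^{-1}(\Prob(\delta\in B))+t/\sigma\big)$ \citep{borell}.
\item[(G3)] If $u$ is $L$-Lipschitz, then $\E e^{u(\delta)}\le e^{\E u(\delta)+\sigma^2L^2/2}$.
\item[(G4)] If $X,X'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, $0<\varrho\le1$, then $\norm{\E[u(X')\mid X]}_{L^{1+1/\varrho^2}}\le\norm{u(X')}_{L^2}$ \citep{nelson}.
\item[(G5)] For all real $t$, we have $t\le\varphi(t)/\Phi(-t)\le t_++1$. Hence $\Phi(-t)e^{t^2/2}$ is decreasing, and $\Phi(-t)\le e^{-t^2/2}$ for $t\ge0$. Since $\Phi(-1)>e^{-2}$, we also get $\Phi(-t)\ge e^{-2t^2}$ for $t\ge1$.
\item[(G6)] Let $w_1,w_2,\dots$ be independent with law $\gamma_1$. Then $\Prob(\norm{w_1}\ge2)\le e^{-d/2}$. For $0<t<1$, the chi-square tail bound and polarization give $\Prob(|\langle w_i,w_j\rangle-\one_{i=j}|>t)\le4e^{-dt^2/8}$.
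\end{itemize}

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{Parameters and the trimmed kernel}

By rescaling the inputs, we may take $R=2/5$. Let $a=1/7500$. The statement is empty if $\nu<2\le C$, so assume $\nu\ge2$. Put $b=c$ in part (i) and $b=\lfloor\sqrt c\rfloor$ in part (ii). Set
\[
\epsilon=\theta R,\quad
\omega=\frac{\theta^2}{100},\quad
\kappa=\frac{\omega}{4+2\omega},\quad
N=\lfloor\nu\rfloor,\quad
\Lambda=32N^4,\quad
\zeta=\frac1{4N^2}.
\]
Then $n\le N$ and $N\ge\max(2,\nu/2)$. Since $\kappa\ge\theta^2/402$ and $b\ge c^{1/3}$, we have $N^6\le b^\kappa$. Therefore
\begin{equation}\label{eq:params}
\sqrt\Lambda\,b^{-\kappa}\le6N^{-4}
\qquad\text{and}\qquad b\ge N^6 .
\end{equation}
Throughout, $v\sim\gamma_\omega$. As $\epsilon/2=2\sqrt\omega$, (G6) gives, for $C$ large enough,
\begin{equation}\label{eq:vsmall}
\Prob(\norm v\ge\epsilon/2)\le e^{-d/2}\le1/(16N^2).
\end{equation}
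Define
\[
\bar\mu(z\mid x)=\E_v\,\mu(z\mid x+v),
\qquad
\check\mu(z\mid x)=\E_v\Big[\mu(z\mid x+v)\,\one\big\{\mu(z\mid x+v)\le\Lambda\bar\mu(z\mid x)\big\}\Big].
\]
The \emph{trimmed kernel} $\check\mu(\cdot\mid x)$ has mass at most one. It does not depend on the task, the score set, the base classifier or the certifier.

For a score set $K$, let $D=\max_{u\in K}\max_{j,k}(u_j-u_k)>0$. By symmetry, for every $k\ne y$ some $u\in K$ satisfies $u_k-u_y=D$. We work with the normalized scores
\[
\bar h_k=\big(h_k-\min_jh_j\big)/D\in[0,1],
\]
which satisfy $\bar h_y-\bar h_k=(h_y-h_k)/D$. If $K=\Delta_r$, then $D=r$ and $\sum_k\bar h_k\le1$.

\subsection{Two lemmas}

\begin{lemma}[A certificate forces a trimmed margin]\label{lem:margin}
Suppose that $A_\epsilon(x^*,y)\ge\alpha+1/N$ and $\norm{x-x^*}\le\epsilon/2$. Then, for every $k\ne y$,
\[
\int(\bar h_y-\bar h_k)(z)\,\check\mu(z\mid x)\,dz\ge\zeta .
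\]
\end{lemma}

\begin{proof}
Fix $k$, choose $u\in K$ with $u_k-u_y=D$, and put $\ell=2N^2$. Define
\[
E_v=\{z:\mu(z\mid x+v)>\Lambda\bar\mu(z\mid x)\},
\qquad
W_v=\int_{E_v^c}(1+\bar h_y-\bar h_k)(z)\,\mu(z\mid x+v)\,dz .
\]
The integrand is nonnegative. By Markov's inequality, $\Prob_v(z\in E_v)\le1/\Lambda$ for every fixed $z$. Call $v$ \emph{bad} if $\norm v<\epsilon/2$ and $W_v\le1+1/\ell$. Let $\beta$ be the probability that $v$ is bad. We claim that $\beta\le1/(8\ell)$.

Assume $\beta>0$, and draw $v$ conditioned on being bad. The measure that defines $W_v$ has a density. We can therefore cut $\R^{d'}$, at quantiles of the first coordinate, into $\ell$ slabs that each contribute $W_v/\ell$. Choose one slab $B$ uniformly at random. Let $h'=u$ on $E_v\cup B$, and $h'=h$ elsewhere. The function $1+\bar h'_y-\bar h'_k$ vanishes on $E_v\cup B$, so
\[
\frac{\tilde h'_y(x+v)-\tilde h'_k(x+v)}{D}=\Big(1-\frac1\ell\Big)W_v-1\le-\frac1{\ell^2}<0 .
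\]
Since $\norm{x+v-x^*}<\epsilon$, returning $y$ with radius at least $\epsilon$ at $x^*$ is a false output for $h'$. It has probability at most $\alpha$ for every realization of $h'$.

Run the certifier at $x^*$ on $h$ and on $h'$ with the same random seed, independent of $(v,B)$. The runs coincide unless a point queried in the run on $h$ lies in $E_v\cup B$. Those points are independent of $(v,B)$. Each lies in $E_v$ with probability at most $1/(\Lambda\beta)$, and in $B$ with probability $1/\ell$. Hence
\[
\frac1N\le A_\epsilon(x^*,y)-\alpha\le N\Big(\frac1{\Lambda\beta}+\frac1{2N^2}\Big).
\]
This gives $\beta\le2N^2/\Lambda=1/(8\ell)$, as claimed.

Now let $v\sim\gamma_\omega$ again. By the claim and \eqref{eq:vsmall}, we have $W_v>1+1/\ell$ except with probability at most $1/(4\ell)$. Always $W_v\ge0$. By Fubini's theorem, and because $\check\mu(\cdot\mid x)$ has mass at most one,
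\[
\int(\bar h_y-\bar h_k)\,\check\mu(z\mid x)\,dz\ \ge\ \E_vW_v-1\ \ge\ \frac1\ell\Big(1-\frac1{4\ell}\Big)-\frac1{4\ell}\ \ge\ \frac1{2\ell}=\zeta. \qedhere
\]
\end{proof}

\begin{lemma}[The trimmed kernel reveals little about a random shift]\label{lem:hyper}
Let $w,w_1,\dots,w_b$ be independent with law $\gamma_1$. For every $x$,
\begin{align}
\E\int\frac1b\max_{i\le b}\check\mu(z\mid x+w_i)\,dz&\le6N^{-4},\label{eq:max}\\
\E\int\Big|\frac1b\sum_{i=1}^b\check\mu(z\mid x+w_i)-\E_w\check\mu(z\mid x+w)\Big|\,dz&\le12N^{-4}.\label{eq:mean}
\end{align}
\end{lemma}

\begin{proof}
Let $m(z)=\E_{w,v}\,\mu(z\mid x+w+v)$, which is a probability density. Fix $z$ with $m(z)<\infty$. Put $F(\cdot)=\mu(z\mid x+\cdot)$ and $G(w)=\E_vF(w+v)$. Since $F\one\{F\le\Lambda G\}\le\sqrt{\Lambda GF}$, we have
\[
\check\mu(z\mid x+w)\le\sqrt\Lambda\,\sqrt{G(w)}\ \E_v\sqrt{F(w+v)} .
\]
After normalization, $w$ and $w+v$ have correlation $\varrho=(1+\omega)^{-1/2}$, and $1+1/\varrho^2=2+\omega$. By (G4) and the definition of $G$,
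\[
\big\lVert\E_v\sqrt{F(w+v)}\big\rVert_{L^{2+\omega}}\le\sqrt{m(z)},
\qquad
\big\lVert\sqrt{G(w)}\big\rVert_{L^2}=\sqrt{m(z)} .
\]
Define $p\in(1,2)$ by $1/p=1/2+1/(2+\omega)=1-\kappa$. H\"older's inequality gives
\[
\norm{\check\mu(z\mid x+w)}_{L^p}\le\sqrt\Lambda\,m(z).
\]
Write $X_i=\check\mu(z\mid x+w_i)$ and $\Sigma=(\sum_iX_i^p)^{1/p}$. By Jensen's inequality, $\E\Sigma\le b^{1-\kappa}\sqrt\Lambda\,m(z)$. Clearly $\max_iX_i\le\Sigma$. Symmetrization with independent uniform signs $\varsigma_i$ gives
\[
\E\Big|\sum_i(X_i-\E X_i)\Big|\le2\,\E\Big|\sum_i\varsigma_iX_i\Big|\le2\,\E\Big(\sum_iX_i^2\Big)^{1/2}\le2\,\E\Sigma .
\]
Divide by $b$, integrate over $z$, and use \eqref{eq:params}.
\end{proof}

\subsection{Part (i): simplex maps}

Draw independent prototypes $w_1,\dots,w_c\sim\gamma_1$. The task is uniform on the pairs $(w_y,y)$. Apply (G6) with $t=1/4$ and a union bound. For $C$ large, with probability at least $1-1/N$ all prototypes are at distance at least $1$ from each other. The network $f_y(x)=\langle w_y,x\rangle-\norm{w_y}^2/2$ selects the nearest prototype, so the task is then linear with radius $1/2\ge R$.

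Let $\Xi=\frac1c\int\max_y\check\mu(z\mid w_y)\,dz$. By \eqref{eq:max} and Markov's inequality, $\Xi\le6N^{-3}$ with probability at least $1-1/N$. Both events depend only on the prototypes and the kernel. Fix prototypes for which both hold, and take any scheme with score set $\Delta_r$.

Let $\phi$ be the fraction of labels with $A_\epsilon(w_y,y)\ge\alpha+1/N$. Lemma~\ref{lem:margin} with $x=x^*=w_y$, together with $\bar h\ge0$ and $\sum_y\bar h_y\le1$, gives
\[
\phi\,\zeta\le\frac1c\sum_y\int\bar h_y(z)\,\check\mu(z\mid w_y)\,dz\le\Xi .
\]
Thus $\phi\le24/N$, and $\Ex(\epsilon)\le\phi+1/N\le50/\nu$. \qed

\subsection{Part (ii): arbitrary score sets}

\textbf{The task.} We use $b^2\le c$ labels, written $(j,i)\in[b]^2$. Draw independent vectors $w_{j,i}\sim\gamma_1$. Given these vectors, let $J,I_1,\dots,I_b$ be independent and uniform on $[b]$. Let $\xi\sim\gamma_S$ be independent of them, with $S=d^{3/4}$. Put
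\[
U_0=0,\qquad U_j=\sum_{l\le j}w_{l,I_l},\qquad Y_j=(j,I_j).
\]
The task is the law of $(U_J+\xi,\,Y_J)$ conditioned on the event
\[
\mathcal G=\big\{|\langle\xi,w_{j,i}\rangle|\le0.01\text{ for all }j,i\big\}.
\]

\textbf{The task is linear.} Take $C$ large, and recall that $d\ge c^C$. By (G6), with probability at least $1-1/N$ every entry of the Gram matrix of the $w_{j,i}$ is within $1/(100b)$ of the identity matrix. Assume this. Then $\norm{w_{j,i}}\le1.01$. Each $\langle\xi,w_{j,i}\rangle$ is a centered Gaussian of variance at most $2d^{-1/4}$, so $\Prob(\mathcal G)\ge1-1/N$.

Call $(j,i)$ \emph{active} if $j\le J$ and $i=I_j$. On $\mathcal G$, let $x'$ be within distance $R$ of $U_J+\xi$. Then $\langle w_{j,i},x'\rangle$ differs from $\one\{(j,i)\text{ active}\}$ by at most $0.01+0.01+1.01R<0.43$. So $\langle w_{j,i},x'\rangle-1/2$ lies in $[0.07,0.93]$ for active labels and is negative for the others. Define
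\[
f_{j,i}(x')=20^j\big(\langle w_{j,i},x'\rangle-1/2\big),
\]
and give the unused labels the logit $0$. Since $20\times0.07>0.93$, the last active label $Y_J$ wins strictly. The task is therefore linear with radius $R$.

\textbf{An approximate martingale.} From now on $\xi$ is unconditioned. This changes the excess accuracy by at most $1/N$. Let $Q_u(z)=\E_\xi\,\check\mu(z\mid u+\xi)$, and define
\[
\Xi_j=\E_{I_1,\dots,I_{j-1}}\int\Big|\frac1b\sum_{i=1}^bQ_{U_{j-1}+w_{j,i}}(z)-Q_{U_{j-1}}(z)\Big|\,dz,
\qquad
\Xi=\frac1b\sum_{j=1}^b\Xi_j .
\]
We bound the expectation of $\Xi_j$ over the vectors $w_{\cdot,\cdot}$. The vectors $w_{j,1},\dots,w_{j,b}$ are independent of $U_{j-1}$. For a fixed value $u$ of $U_{j-1}$, apply \eqref{eq:mean} at $x=u+\xi$ and average over $\xi$. This gives
\[
\E\Big\lVert\frac1b\sum_iQ_{u+w_{j,i}}-\E_wQ_{u+w}\Big\rVert_{L^1}\le12N^{-4}.
\]
Next, $w+\xi\sim\gamma_{S+1}$, and $\check\mu$ has mass at most one. By Pinsker's inequality,
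\[
\norm{\E_wQ_{u+w}-Q_u}_{L^1}\le\norm{\gamma_{S+1}-\gamma_S}_{L^1}
\le\sqrt{d\big(S^{-1}-\log(1+S^{-1})\big)}\le\frac{\sqrt d}{S}=d^{-1/4}\le N^{-4}.
\]
Hence $\E\Xi\le13N^{-4}$, and $\Xi\le13N^{-3}$ with probability at least $1-1/N$. Fix vectors $w_{j,i}$ that satisfy this bound and the Gram condition. Only now take an arbitrary score set, base classifier and certifier.

\textbf{From a few certified points to a margin.} Put
\[
H_k(u)=\int\bar h_k(z)\,Q_u(z)\,dz\in[0,1],\qquad H(u)=\max_kH_k(u).
\]
Call $(u,y)$ \emph{covered} if the set $B_{u,y}=\{\xi:A_\epsilon(u+\xi,y)\ge\alpha+1/N\}$ has $\gamma_S$-measure at least $1/N$. The coordinates of $\xi$ have standard deviation $d^{-1/8}$. For a covered pair, (G2) and (G5) give
\[
\Prob\big(\mathrm{dist}(\xi,B_{u,y})\ge\epsilon/2\big)\le\Phi\Big(\sqrt{2\log N}-\frac{\theta d^{1/8}}5\Big)\le N^{-6}\le\frac\zeta4 .
\]
The second inequality uses $\log N\le\theta^2\log c$ and $d^{1/8}\ge25\sqrt{\log c}$, which make the argument of $\Phi$ at most $-\sqrt{12\log N}$.

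Outside this event, Lemma~\ref{lem:margin} applies at $x=u+\xi$. On the event, the integral in that lemma is at least $-1$. So for a covered pair and every $k\ne y$,
\begin{equation}\label{eq:cloud}
H_y(u)-H_k(u)\ge\zeta(1-\zeta/4)-\zeta/4\ge\zeta/2 .
\end{equation}

\textbf{Counting changes of leader.} Let $k_j$ be the first label that maximizes $H_k(U_j)$. By \eqref{eq:cloud},
\[
H(U_j)\ \ge\ H_{k_{j-1}}(U_j)+\frac\zeta2\,\one\big\{(U_j,Y_j)\text{ is covered and }Y_j\ne k_{j-1}\big\}.
\]
The label $k_{j-1}$ depends only on $I_1,\dots,I_{j-1}$. Therefore $\Prob(Y_j=k_{j-1})\le1/b$. Since $0\le\bar h\le1$, averaging over $I_j$ also gives $\E H_{k_{j-1}}(U_j)\ge\E H(U_{j-1})-\Xi_j$. Let $\phi$ be the probability that $(U_J,Y_J)$ is covered. Taking expectations and summing over $j\in[b]$ yields
\[
1\ \ge\ \E H(U_b)-H(U_0)\ \ge\ \frac\zeta2\,(b\phi-1)-b\,\Xi .
\]
By \eqref{eq:params},
\[
\phi\le\frac1b+8N^2\Big(\frac1b+\Xi\Big)\le\frac{113}{N}.
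\]
If $(u,y)$ is not covered, then $\E_\xi(A_\epsilon(u+\xi,y)-\alpha)_+\le2/N$. Adding the cost $1/N$ of conditioning on $\mathcal G$, we obtain $\Ex(\epsilon)\le116/N\le232/\nu$. \qed

\section{Proof of Theorem~\ref{thm:best}}

Translate and rescale inputs and logits so that $x=0$, $\sigma=L=1$ and $M=\lambda$.

\textbf{Lower bound.} Let $g_k=f_y-f_k$, and let $s$ be softmax with inverse temperature $\beta=\lambda/4$. The function
\[
X=\log s_y(f)=-\log\Big(1+\sum_{k\ne y}e^{-\beta g_k}\Big)
\]
is $\beta$-Lipschitz. Hence $\log s_k(f)=X-\beta g_k$ is $2\beta$-Lipschitz. By (G3) and Jensen's inequality, for $k\ne y$,
\[
p_k\le\exp\big(\E X-\beta\lambda+2\beta^2\big)\le p_y\,e^{-\lambda^2/8}.
\]
In particular $R_2>0$ and $p_y\ge1/c$, so $t=\Phi^{-1}(p_y)\ge-\sqrt{2\log c}$. By (G5),
\[
\frac{\lambda^2}8\le\log\Phi(t)-\log\Phi(t-2R_2)
\le2R_2\big(\sqrt{2\log c}+1\big)+2R_2^2
\le6R_2\sqrt{\log c}+2R_2^2 .
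\]
One of the last two terms is at least $\lambda^2/16$. Thus $R_2\ge\frac1{100}\min\{\lambda,\lambda^2/\sqrt{\log c}\}$.

\textbf{Upper bound by $\lambda$.} Fix any simplex map $s$. Let
\[
f(z)=\Big(\frac{\lambda+z_1}2,\,-\frac{\lambda+z_1}2,\,-\lambda,\dots,-\lambda\Big),
\qquad f'(z)=f(z-2\lambda e_1).
\]
Both $(f,1)$ and $(f',2)$ lie in $\mathcal F(\lambda,1)$. Let $p,p'$ be their average score vectors. If $p_1=0$ or $p_2=0$, then $p_1=0$ or $p_2'=0$, and one of the two radii is $-\infty$. Otherwise, by (G1), the sum of the two radii is at most
\[
\tfrac12\big(\Phi^{-1}(p_1)-\Phi^{-1}(p'_1)\big)+\tfrac12\big(\Phi^{-1}(p'_2)-\Phi^{-1}(p_2)\big)\le2\lambda .
\]
So one of them is at most $\lambda$. This finishes the proof when $\lambda^2>\frac14\log c$.

\textbf{Upper bound for $\lambda^2\le\frac14\log c$.} For a standard Gaussian vector $Z$ in $\R^c$, some label $y$ has $\E s_y(Z)\le1/c$. For $u\ge\lambda$, the network given by $f_y(z)=u$ and $f_k(z)=z_k$ for $k\ne y$ belongs to $\mathcal F(\lambda,1)$ with label $y$. Call its average score vector $p(u)$. Conditioning on $Z_y$ gives $\int_\lambda^\infty p_y(u)\varphi(u)\,du\le1/c$. Therefore some $u\ge\lambda$ satisfies
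\[
p_y(u)\le\frac1{c\,\Phi(-\lambda)}\le\bar p:=\frac{e^{2\lambda^2}}c\le c^{-1/2}\le e^{-2}.
\]
For this network, $\max_{k\ne y}p_k(u)\ge1/(2c)$. Let $t=-\Phi^{-1}(\bar p)\ge1$. By (G5), $e^{-2t^2}\le c^{-1/2}$, so $t\ge\frac12\sqrt{\log c}$. Also $(\log\Phi)'\ge t$ on $(-\infty,-t]$. It follows that
\[
R_2\le\frac{\log(2c\bar p)}{2t}\le\frac{2\lambda^2+\log2}{\sqrt{\log c}}\le\frac{3\lambda^2}{\sqrt{\log c}} .
\]
This proves the upper bound. \qed

\section{Proofs for the Pairwise Vote}

\subsection{Proof of Proposition~\ref{prop:pairwise}}

(i) By (G1), $q_{yk}(x')>1/2$ for all $k\ne y$. Since $q_{ky}=1-q_{yk}$, we get $\Rpw(x',y)>0>\Rpw(x',k)$.

(ii) The top class beats every other class, so $p_y\le q_{yk}\le1-p_k$.

(iii) The set $\{f_y-f_k\ge M_k\}$ has probability at least $1/2$ at $x+\delta$. We have $f_y>f_k$ at distance less than $M_k/L_k$ from this set. By (G2), $q_{yk}\ge\Phi(M_k/(\sigma L_k))$.

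(iv) If $f_y-f_k$ has gradient $w\ne0$, then $\sigma\Phi^{-1}(q_{yk})=(f_y-f_k)(x)/\norm w$. This is the distance from $x$ to the hyperplane $\{f_y=f_k\}$. If $w=0$, then $q_{yk}=1$ and class $k$ imposes no constraint. \qed

\subsection{Proof of Theorem~\ref{thm:tradeoff}}

Let $Y=(f_y-f_k)(x+\delta)$ and $t=\Phi^{-1}(\Prob(Y>0))\le\Phi^{-1}(q_{yk})$. Since $M>0$, we have $t>-\infty$. We may assume $t<\infty$. Apply (G2) to the set where $f_y-f_k\le0$. For $u\ge0$ this gives
\[
\Prob(Y\le u)\ge\Phi\big(-t+u/(\sigma L)\big)=\Prob(\Psi_{t,\infty}\le u).
\]
We can therefore couple the two variables so that $Y\le\Psi_{t,\infty}$. In particular $M\le\E\Psi_{t,\infty}$. By continuity, some $r\in(0,\infty]$ satisfies $\E\Psi_{t,r}=M$.

If $r=\infty$, then $Y=\Psi_{t,\infty}$ almost surely. If $r<\infty$, then
\[
|Y-r|\ge(r-\Psi_{t,\infty})_+=|\Psi_{t,r}-r| .
\]
Square this, take expectations, and subtract $(M-r)^2$. In both cases we obtain $\V[\Psi_{t,r}]\le\V[Y]\le V$. Hence $t\ge\tau$.

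For sharpness, let $(t,r)$ be any pair allowed in the definition of $\tau$. Take $k=1$, $y=2$, $f_1=0$ and $f_2(z)=\min\{r,L(z_1-x_1+\sigma t)_+\}$. This network satisfies the hypotheses and has $q_{21}(x)=\Phi(t)$.

Finally, every allowed pair satisfies $M^2\le(M^2+V)\Phi(t)$ by the Cauchy--Schwarz inequality. It also satisfies $M\le\sigma L\,\E(Z+t)_+\le\sigma L(t_++0.4)$. These give the two explicit bounds. \qed

\subsection{Proofs of Theorem~\ref{thm:procedure} and Proposition~\ref{prop:hardmax}}

Let $\kl(u\|e)$ be the relative entropy between Bernoulli laws. We use its standard lower bounds
\[
\kl(u\|e)\ \ge\ \max\Big\{2(u-e)^2,\ \ (\sqrt u-\sqrt e)^2,\ \ u\log(u/e)-u\Big\},
\]
where $e$ denotes a probability. The following lemma consists of the two Chernoff bounds.

\begin{lemma}\label{lem:binomial}
Let $0<e_0<u<e_1<1$. If each of $n$ independent trials fails with probability at most $e_0$, then at least $un$ of them fail with probability at most $\exp(-n\,\kl(u\|e_0))$. If fewer than $un$ trials fail and $n\,\kl(u\|e_1)\ge\log(1/\alpha)$, then the Clopper--Pearson lower bound on the success probability is at least $1-e_1$.
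\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:procedure}]
Condition on the first batch, and let $k^*$ minimize $q_{\hat yk}(x)$ over $k\ne\hat y$. The count $n_{\min}$ is at most the count against $k^*$, and the Clopper--Pearson bound increases with the count. Hence $\underline q>q_{\hat yk^*}(x)$ has probability at most $\alpha$. This is the intersection--union argument of \citet{berger}. Outside that event, the returned radius is at most $\Rpw(x,\hat y)$, and Proposition~\ref{prop:pairwise}(i) applies. Also, $n_{\min}$ is at least the number of samples at which $\hat y$ is the top class. This gives the comparison with \textsc{Certify}.

Now suppose $\Rpw(x,y)\ge R$. Put $e_0=\Phi(-R/\sigma)$ and $e_1=\Phi(-\theta R/\sigma)<1/2$. It suffices to find $u\in(e_0,e_1)$ with
\[
n\,\kl(u\|e_0)\ge\log(c/\alpha)
\qquad\text{and}\qquad
n\,\kl(u\|e_1)\ge\log(1/\alpha).
\]
Indeed, by Lemma~\ref{lem:binomial} and a union bound, with probability at least $1-2\alpha$ every rival then beats $y$ fewer than $un<n/2$ times in each batch. The scan selects $y$ and keeps it, and $\underline q\ge1-e_1$.

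In case (i), let $\rho=1/\theta\ge2$ and $u=0.1$. By (G5), $e_0\le\Phi(-2)\exp(2-\rho^2/2)$, and $\Phi(-2)<0.023$. Thus
\[
\kl(u\|e_0)\ge\frac{\rho^2/2-1.6}{10}\ge\frac{1}{100\,\theta^2},
\qquad
\kl(u\|e_1)\ge2\big(\Phi(-1)-0.1\big)^2\ge\frac1{150}.
\]
In case (ii), $e_1-e_0\ge\varphi(1)(1-\theta)$. Take $u$ to be the midpoint. Both divergences are then at least $(e_1-e_0)^2/2\ge(1-\theta)^2/36$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hardmax}]
Take $\sigma=R/\rho$ with $\rho^2=\frac83\log(4c)$, and put $e_1=\Phi(-\theta\rho)$. By a union bound, (G5) and $\theta\le1/2$,
\[
1-p_y\le c\,\Phi(-\rho)\le c\,\exp(-3\rho^2/8)\,e_1=e_1/4 .
\]
Apply Lemma~\ref{lem:binomial} with $e_0=e_1/4$ and $u=9e_1/16<1/2$. Both divergences are at least $e_1/16$. With batches of size at least $16\log(1/\alpha)/e_1$, \textsc{Certify} therefore selects $y$ and returns a radius at least $\theta R$ with probability at least $1-2\alpha$. Finally, (G5) gives $e_1\ge\frac18\exp(-2\theta^2\rho^2)\ge\frac18(4c)^{-6\theta^2}$.
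\end{proof}

\end{document}
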